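# A SHORT PROOF THAT THE GENERALIZED RED REFINEMENT PRESERVES INCREMENTAL ORDERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized incremental method models a piecewise linear function on a triangulation, provided the simplices can be ordered so that each one begins at the vertex where its predecessor ends. Burlacu proved that Freudenthal's generalized red refinement preserves the existence of such an ordering. We give a short proof of this theorem by writing the new ordering down. One construction covers all dimensions $d\ge 1$ and all numberings of the vertices, and hanging nodes are allowed. No existence theorem for orderings of triangulations is used.

## 1. Introduction

A mixed-integer nonlinear program (MINLP) can be attacked through a sequence of mixed-integer linear relaxations, in which each nonlinearity is enclosed by piecewise linear functions on a triangulation. In the framework of Burlacu, Geißler, and Schewe [3], a simplex is subdivided whenever the current solution reveals too large an error on it. The subdivision rule has to make the simplices small, and it has to keep the relaxation representable in the chosen mixed-integer model.

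The model used in [3] is the incremental method of Markowitz and Manne [9] in its multivariate form; see [7, 11]. It requires an ordering of the simplices in which each simplex is entered at one vertex and left at another. General existence results for such orderings are due to Geißler [7] and, under the name of facet paths, to Demaine, Eppstein, Erickson, Hart, and O'Rourke [4]. These results assume that the simplices are connected through common facets, which can fail once local refinement has created hanging nodes.

Burlacu [2, Theorem 4.3] showed that an ordering nevertheless survives the generalized red refinement of Freudenthal [6]. His proof removes the corner sub-simplices, shows that the remainder is convex and connected through facets, and orders it by Geißler's theorem. The end points of that ordering are not under control. It is therefore merged with a Hamiltonian path through the corners by a case analysis, and dimensions two and three are treated separately.

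In this paper, we replace these steps with one observation. The sub-simplices fall into $d+1$ groups, and all members of a group have an edge in common. We can thus use up a group by walking back and forth along this edge, saving for last one member that leads to the next group.

Several ingredients are known. From [2] we keep the reduction to a single simplex and the use of corner sub-simplices as connectors. The description of the sub-simplices in Lemma 4.1 and its symmetry go back to Edelsbrunner and Grayson [5]; see also [10, Section 2]. The groups are part of Freudenthal's construction. Their common edges are the diagonals of the subcubes in Haverkort's account [8, Section 4], where they underlie a discontinuous traversal. Going out and back along an edge shared by two simplices also occurs in [4, proof of Lemma 8]. Our contribution is the explicit ordering (4), with prescribed end points, that combines these ingredients.

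Section 2 fixes the notation. For completeness, Section 3 recalls why the refinement converges when vertex numberings are inherited. Section 4, which does not depend on Section 3, contains the proof of the main theorem. Section 5 concludes.

## 2. Preliminaries

Throughout, $d\ge1$. A *triangulation* is a finite nonempty set of $d$-simplices in $\mathbb R^d$ with pairwise disjoint interiors. In particular, hanging nodes are allowed. We write $\mathcal V(S)$ for the vertex set of a simplex $S$.

**Definition 2.1.** Let $S$ be a simplex with vertices numbered $x_0,\dots,x_d$. Let $0\le k\le d$, and let $\tau\in\mathrm{Sym}_d$ satisfy
$$\tau^{-1}(1)<\dots<\tau^{-1}(k)\qquad\text{and}\qquad\tau^{-1}(k+1)<\dots<\tau^{-1}(d).$$
The pair $(k,\tau)$ defines the *sub-simplex* with vertices
$$v_0=\tfrac12(x_0+x_k),\qquad v_l=v_{l-1}+\tfrac12\bigl(x_{\tau(l)}-x_{\tau(l)-1}\bigr)\quad(l=1,\dots,d).\tag{1}$$
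We denote the set of sub-simplices with parameter $k$ by $\mathcal B_k$ and put $\mathcal R(S)=\mathcal B_0\cup\dots\cup\mathcal B_d$. A *red refinement step* replaces one simplex $S$ of a triangulation with the members of $\mathcal R(S)$.

This is Algorithm 3.1 of [2], without the option of leaving a small simplex unchanged, which has no effect on orderings. It is classical that $\mathcal R(S)$ consists of $2^d$ simplices with disjoint interiors and union $S$; see [1, 6]. Hence a refinement step again yields a triangulation.

The generalized incremental method applies to a triangulation $\mathcal T$ that has an enumeration $S_1,\dots,S_n$ with the following properties:

- **(O1)** $S_i$ and $S_{i+1}$ have a common vertex for all $i<n$.
- **(O2)** The vertices of each $S_i$ can be labeled $\bar x_0^{S_i},\dots,\bar x_d^{S_i}$ so that $\bar x_d^{S_i}=\bar x_0^{S_{i+1}}$ for all $i<n$.

We do not assume any relation between these labels and the numbering in Definition 2.1. Only two labels per simplex matter in (O2), which suggests the following notation for the facet paths of [4].

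**Definition 2.2.** Let $\mathcal A$ be a set of $n\geq 1$ simplices. A *chain* through $\mathcal A$ from $u$ to $v$ is an enumeration $A_1,\dots,A_n$ of $\mathcal A$ together with points $u=u_0,u_1,\dots,u_n=v$ such that $u_{i-1}$ and $u_i$ are distinct vertices of $A_i$ for every $i$. If such a chain exists, we write
$$u\xrightarrow{\ \mathcal A\ }v,$$
and we drop the set braces when $\mathcal A$ has only one member.

A triangulation has properties (O1) and (O2) if and only if there is a chain through it. Indeed, $u_{i-1}$ and $u_i$ play the roles of $\bar x_0^{S_i}$ and $\bar x_d^{S_i}$, and the other labels are arbitrary. As in (O2), a point may be visited more than once. Chains can be reversed, and chains through disjoint sets can be concatenated if one ends where the other starts.

## 3. Convergence

The following estimate is the standard one for Freudenthal's scheme [1, 6], combined with the counting argument of [2, 3]. Its conclusion is the property called $\delta$-preciseness in [3].

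**Proposition 3.1.** *Suppose that every sub-simplex inherits the numbering $v_0,\dots,v_d$ from (1). Let $\mathcal T_0$ consist of $m$ simplices of diameter at most $h$, let $\delta>0$, and choose an integer $r\ge0$ with $d\,2^{-r}h<\delta$. Then every sequence of $m(2^{rd}-1)+1$ red refinement steps starting from $\mathcal T_0$ refines some simplex of diameter less than $\delta$.*

*Proof.* Put $\lambda(S)=\max_l\|x_l-x_{l-1}\|$, so that $\lambda(S)\le\operatorname{diam}(S)\le d\,\lambda(S)$. By (1), passing to a sub-simplex halves $\lambda$. A simplex of diameter at least $\delta$ therefore arises from a member of $\mathcal T_0$ by fewer than $r$ subdivisions. There are at most $m\sum_{s=0}^{r-1}2^{sd}\le m(2^{rd}-1)$ such simplices, and each is refined at most once. $\square$

Our choice of $r$ contains a factor $d$ that is absent from [2]. The reason is that the halving of the longest edge, stated in [2, Lemma 3.3], can fail for $d\ge3$. For a regular simplex with unit edges, the choice $k=1$ and $(\tau(1),\dots,\tau(d))=(2,1,3,\dots,d)$ gives $\|v_3-v_1\|=1/\sqrt2$.

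## 4. An Incremental Ordering for Red Refined Triangulations

The main theorem rests on two lemmata. The first rewrites (1) in terms of midpoints, and the second constructs the chain.

Fix a simplex $S$ with vertices $x_0,\dots,x_d$, and put
$$m_{ij}=m_{ji}=\tfrac12(x_i+x_j).$$
Then $m_{ii}=x_i$, and the points $m_{ij}$ with $i\le j$ are pairwise distinct because the $x_i$ are affinely independent. A *$k$-path* is a lattice path from $(0,k)$ to $(k,d)$ in which every step increases one coordinate by one.

**Lemma 4.1.** *The vertex sets of the members of $\mathcal B_k$ are exactly the sets $\{m_{ij}:(i,j)\in P\}$, where $P$ is a $k$-path. Moreover, $\mathcal R(S)$ does not change if the numbering of the vertices of $S$ is reversed.*

*Proof.* The condition on $\tau$ says that $\tau(1),\dots,\tau(d)$ interleaves the sequences $1,\dots,k$ and $k+1,\dots,d$. We have $v_0=m_{0k}$. Suppose that the entries $1,\dots,i$ and $k+1,\dots,j$ have been used and that the current vertex is $m_{ij}$. The next entry is $i+1\le k$ or $j+1\le d$, and by (1) the next vertex is $m_{i+1,j}$ or $m_{i,j+1}$, respectively. Thus the interleavings correspond exactly to the $k$-paths.

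Reversing the numbering renames $m_{ij}$ as $m_{d-j,d-i}$. The map $(i,j)\mapsto(d-j,d-i)$ turns the $k$-paths, read backward, into the $(d-k)$-paths. $\square$

Since $i\le k\le j$ along a $k$-path, different paths give different sub-simplices. In particular, the sets $\mathcal B_k$ are disjoint. We read off three facts from the paths.

- **(a)** Every member of $\mathcal B_k$ has the vertices $m_{0k}$ and $m_{kd}$.
- **(b)** The $k$-path through $(k,k)$ gives the *corner* $C_k\in\mathcal B_k$, whose vertices are $m_{k0},\dots,m_{kd}$. For $k\in\{0,d\}$ there is no other $k$-path, so $\mathcal B_0=\{C_0\}$ and $\mathcal B_d=\{C_d\}$.
- **(c)** For $0<k<d$, the $k$-path through $(0,d)$ gives a member $D_k\neq C_k$ of $\mathcal B_k$ that has the vertex $m_{0,k+1}$.

**Example 4.2.** For $d=2$, we have $\mathcal B_1=\{C_1,D_1\}$, where $D_1$ is the central triangle. A chain from $x_0$ to $x_2$ is
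$$x_0\xrightarrow{C_0}m_{01}\xrightarrow{C_1}m_{12}\xrightarrow{D_1}m_{02}\xrightarrow{C_2}x_2 .$$
It passes through $C_1$ along the common edge of $\mathcal B_1$ and then leaves this group through $D_1$.

**Lemma 4.3.** *For any two distinct vertices $x_p$ and $x_q$ of $S$, there is a chain through $\mathcal R(S)$ from $x_p$ to $x_q$.*

*Proof.* We may exchange $p$ and $q$ because chains can be reversed, and we may replace $(p,q)$ with $(d-p,d-q)$ by Lemma 4.1. If one of $p,q$ lies in $\{0,d\}$, we thus arrange that $p=0$. Otherwise, we arrange that $0<q<p<d$. Either way,
$$p\notin\{1,d\}\qquad\text{and}\qquad q\ne0.\tag{2}$$

For $0<k<d$, let $\mathcal B_k'=\mathcal B_k\setminus\{C_p,C_q\}$. By (c), this set contains $D_k$. Start at $m_{0k}$ and pass through the other members of $\mathcal B'_k$, if any, in any order, alternating between $m_{0k}$ and $m_{kd}$. This is possible by (a). At whichever of the two points we end, we can continue through $D_k$ to $m_{0,k+1}$, since $m_{0k}$, $m_{kd}$, and $m_{0,k+1}$ are three distinct vertices of $D_k$. Hence
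$$m_{0k}\xrightarrow{\ \mathcal B_k'\ }m_{0,k+1}\qquad(0<k<d).\tag{3}$$

The required chain is now
$$x_p\xrightarrow{C_p}m_{0p}\xrightarrow{C_0}m_{01}\xrightarrow{\mathcal B_1'}m_{02}\xrightarrow{\mathcal B_2'}\cdots\xrightarrow{\mathcal B_{d-1}'}m_{0d}\xrightarrow{C_d}m_{qd}\xrightarrow{C_q}x_q.\tag{4}$$
Here the first arrow is omitted if $p=0$, since then $x_p=m_{0p}$, and the last arrow is omitted if $q=d$, since then $m_{qd}=x_q$. The $d-1$ middle arrows are given by (3). By (b) and (2), every other arrow joins two distinct vertices of the corner written above it. Finally, a corner used in the first or last arrow has index strictly between $0$ and $d$, and these are exactly the corners removed from $\mathcal B_1,\dots,\mathcal B_{d-1}$. Every member of $\mathcal R(S)$ therefore occurs exactly once. $\square$

**Theorem 4.4** (Burlacu [2, Theorem 4.3])**.** *Let $\mathcal T$ be a triangulation with properties (O1) and (O2). Then every triangulation obtained from $\mathcal T$ by finitely many red refinement steps has properties (O1) and (O2), whichever vertex numbering is used in each step.*

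*Proof.* By induction, it suffices to consider one step. Take a chain through $\mathcal T$ with simplices $S_1,\dots,S_n$ and points $u_0,\dots,u_n$, and let $S_l$ be the simplex that is refined. The points $u_{l-1}$ and $u_l$ are distinct vertices of $S_l$. By Lemma 4.3, we can replace
$$u_{l-1}\xrightarrow{\ S_l\ }u_l\qquad\text{with}\qquad u_{l-1}\xrightarrow{\ \mathcal R(S_l)\ }u_l .$$
The result is a chain through the refined triangulation. $\square$

## 5. Conclusion

We have derived the preservation of (O1) and (O2) under the generalized red refinement from the vertex lists of the sub-simplices. The argument needs no convexity, no connectivity through facets, and no separate treatment of small dimensions.

The proof also serves as an update rule for the framework of [3]. When a simplex of an ordered triangulation is refined, its sub-simplices are inserted in the order (4), after the reversals that lead to (2). All other simplices keep their order and their labels.
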